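# THE SIMPLEX ALGORITHM WITH PIVOT RULES THAT LOOK AHEAD AT CRITERION IMPROVEMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a deterministic pivot rule with $s$ memory states which sees only the graph of all sequences of the next $r$ improving pivots, labelled by their criterion improvements, and which decides by any program of arithmetic operations and comparisons. We show that, for $d\ge 12$, every such rule makes at least $12^{[d/6]}$ pivots on some simple $d$-polytope with $s(300d)^{2r}$ facets. For fixed $d$ and $r$, its worst case with $n$ facets has order at least $(n/s)^{[d/6]/(r+1)}$. For these rules this confirms, with a smaller exponent, Jeroslow's conjecture that local rules are slow. The proof constructs long increasing paths along which the graph of the polytope, $r$ pivots ahead, is always a complete tree with approximately prescribed improvements.

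## 0. Introduction

Klee and Minty [9] showed that the Simplex Algorithm with the usual pivot rule can need on the order of $n^{[d/2]}$ pivots on a $d$-dimensional polytope with $n$ facets. Jeroslow [7] obtained the same order for the rule of greatest criterion improvement. He also indicated how to treat the rule which begins a best sequence of $r$ pivots, and he closed with the conjecture that every purely local method has the same defect.

One would like to know whether the fault lies with greed or with the information itself. A rule which has computed the improvements along all sequences of $r$ pivots need not take the best sequence. It might avoid vertices with few improving pivots, or notice which sequences end at the same vertex, or vary its choices with the help of a memory.

We prove that no deterministic use of this information, with a limited memory, escapes an exponential lower bound. The only further hypothesis is a mild regularity condition, met by every program of arithmetic operations and comparisons. The rule may depend on $d$ and $n$, and its running time is unrestricted.

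Several recent results also treat classes of rules. Black [3] treats steepest edge rules for all norms and shadow rules for all projections, and Disser and Mosis [6] treat all mixtures of three classical rules. Closest to our work is that of Disser, Loho, Maat and Mosis [5]. For input size $N$, they obtain a bound $\Omega(2^{\sqrt N})$ for deterministic memoryless rules which use only the rankings of the available pivots by index, reduced cost and improvement. They also obtain a superpolynomial bound for rules with $o(N/\log N)$ states which use only the ranking by index. Those rules see indices or reduced costs, which ours do not, but they look only one pivot ahead. A particular lookahead rule for discounted games is studied in [11]. We know of no earlier exponential bound for arbitrary decisions based on lookahead.

The polynomial Hirsch conjecture has recently been disproved (see the account in [2]), so no pivot rule is polynomial. That cannot explain bounds like ours, since an increasing path of length $n^{O(\log d)}$ to the optimum always exists [8].

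The polytopes of [7] have landmarks which a general rule could use. Improving pivots disappear as an inner copy is exhausted, and quadrilateral faces reveal the factors of the product. We remove all such landmarks. We first build a deformed product, in the sense of [7] and [1], with a long path on which the number of improving pivots never changes. We then bend its facets until the lookahead graph is always a tree. Bending is the familiar device behind regular subdivisions [4], and tree-like neighborhoods are a standard obstacle to local algorithms [10]. The difficulty is to make polynomially many bends serve exponentially many vertices.

We do not prove the conjecture in its widest sense. Our exponent is smaller than $[d/2]$, and randomized rules and rules which use indices or exact coordinates are not covered. As in [7], we count pivots in terms of $d$ and $n$, and make no claim about the number of digits in the data.

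## 1. The main construction

A *$(d,n)$-polytope* has dimension $d$ and $n$ facets. Let $P$ be a simple polytope with a linear criterion $\phi$, and fix $r\ge1$. The *view* at a vertex $v$ is the directed graph formed by all $\phi$-increasing paths of at most $r$ edges from $v$. Each edge is labelled by the increase of $\phi$ along it.

A *$K$-view* is a view which is a complete $K$-ary tree of depth $r$, and in which edges leaving the same vertex have different labels. We number those edges $1,\dots,K$ by increasing label. The $K$-views are then the points of an open set $U_K$ in a Euclidean space.

Consider a deterministic pivot rule with $s$ states, one of them initial. We call it *regular of depth $r$* if, for each $K$ and each state, there is a dense open subset of $U_K$ on which the number of the chosen edge and the next state depend only on the view and are locally constant. At vertices with any other view the rule may do anything. In particular, it may break ties as it likes.

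Suppose a rule is computed from the labels by a terminating program of arithmetic operations and comparisons. Then it is regular. Indeed, if the labels are algebraically independent over the constants of the program, all nearby inputs follow the same branches.

**Theorem 1.** *Let $d\ge12$, let $m$ be a positive multiple of $12$, and let*
$$n\ge s\,d^{2r}(25m)^{r+1}.$$
*Every regular rule of depth $r$ with $s$ states makes at least $m^{[d/6]}$ pivots on some simple $(d,n)$-polytope, for some criterion and initial vertex.*

Taking $m=12$ gives $12^{[d/6]}$ pivots for $n=s(300d)^{2r}$. Taking $m$ as large as possible gives at least $\gamma_{d,r}(n/s)^{[d/6]/(r+1)}$ pivots for large $n/s$, where $\gamma_{d,r}>0$.

We deduce the theorem from a statement about polytopes alone. A *pattern* consists of a finite set $\Omega$, a map $(\omega,i)\mapsto\omega i$ from $\Omega\times\{1,\dots,K\}$ to $\Omega$, and numbers
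$$1<w(\omega,1)<\dots<w(\omega,K)<2 .$$
Unfolding the pattern from $\omega$ to depth $r$ gives a $K$-view $W(\omega)$. A *route of period $T$* is a sequence $(\omega_t,i_t)_{t\ge0}$ with $\omega_{t+1}=\omega_ti_t$ for all $t$, and $(\omega_{t+T},i_{t+T})=(\omega_t,i_t)$ for $t\ge T$.

**Theorem 2.** *Let $K=2k$ with $k\ge2$, and let $m$ be a positive multiple of $12$. Let a pattern, a route of period $T\ge r$, and $\delta>0$ be given. There is a simple polytope of dimension $6k$ with at most $32T(26km)^{r+1}$ facets, together with a criterion and an increasing path $p_0,\dots,p_{m^k}$, such that:*

*(i) for $t<m^k$, the view at $p_t$ is a $K$-view whose labels are within $\delta$ of those of $W(\omega_t)$, and $p_tp_{t+1}$ is edge number $i_t$;*

*(ii) $p_0$ does not minimize the criterion.*

**Proof of Theorem 1** (assuming Theorem 2). Put $k=[d/6]$ and $K=2k$. Let an element of $\Omega$ consist of a residue modulo $r$ and a word of $r-1$ edge numbers. To form $\omega i$, add one to the residue, append $i$ to the word, and delete its first letter. Then $|\Omega|=rK^{r-1}\le d^{r-1}$.

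Regard the numbers $w(\omega,i)$ as variables. Different edges of $W(\omega)$ carry different variables, since the residue determines the depth of an edge and the last $r$ edge numbers then determine the edge. Thus $w\mapsto W(\omega)$ is a coordinate projection, and preimages of dense open sets are dense and open. We may therefore fix $w$ and $\delta$ so that, in every state, the rule is constant on the views within $\delta$ of each $W(\omega)$.

Start at any $\omega_0$ in the initial state, and let the rule run on the views $W(\omega)$. There are at most $sd^{r-1}$ pairs $(\omega,\text{state})$, and the length of any cycle of such pairs is a multiple of $r$. So the rule generates a route of some period $T$ with $r\le T\le sd^{r-1}$.

Apply Theorem 2 to this route. Raise the dimension to $d$ by adding variables $0\le x\le1$ with criterion coefficient $-1$, and place the path at $x=0$. The number of facets is now at most
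$$32\,s\,d^{2r}(13m/3)^{r+1}+10\le n .$$
Raise it to $n$ by repeatedly cutting off a lowest vertex. By (ii), no view along the path changes. By induction on $t$, the rule started at $p_0$ follows the path. ∎

The rest of this section proves Theorem 2.

### Bending facets

Let a polytope $S\subseteq\mathbf R^d$ be given by affine inequalities $f\ge0$. Attach to each $f$ a finite rooted tree, whose nodes we call *pieces*. Let each piece other than the root carry an affine function. If the path from the root of $f$ to a piece $\sigma$ carries $\theta_1,\dots,\theta_l$, put
$$F_\sigma=f-\varepsilon\theta_1-\dots-\varepsilon^l\theta_l .$$
Let $S_\varepsilon\subseteq S$ be defined by all the inequalities $F_\sigma\ge0$, roots included.

Suppose $x\in S$ and $f(x)=0$. The *descent* of $x$ starts at the root of $f$ and passes to a child whose function is nonnegative at $x$, as long as there is one. A piece on the descent whose function vanishes at $x$ is a *kink*. The *walls* of $x$ are the $f$ vanishing at $x$, together with the functions of the kinks.

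We call $x$ *admissible* if no descent ever has a choice between two children, and there are exactly $d$ walls, with independent linear parts. The *ray* of a wall is the direction in which it increases while the other walls remain zero.

**Lemma 3.** *Let $x$ be admissible. For small $\varepsilon>0$, $S_\varepsilon$ has a vertex $x_\varepsilon$, tending to $x$, at which exactly $d$ inequalities are tight. They belong to the last pieces of the descents and to the parents of the kinks. The edges at $x_\varepsilon$ have the following limiting directions.*

*(a) The edge leaving the parent of a kink tends to the ray of that kink.*

*(b) The edge leaving the last piece of a descent without kinks tends to the ray of $f$.*

*(c) The edge leaving the last piece of a descent with kinks tends to the opposite of the ray of its deepest kink.*

**Proof.** Let a descent carry $\theta_1,\dots,\theta_p$ and have inequalities $F_0,\dots,F_p$. Put
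$$\Theta_i=\varepsilon^{-i}(F_{i-1}-F_p)=\theta_i+\varepsilon\theta_{i+1}+\cdots .$$
Impose $F_p=0$, and $\Theta_i=0$ for each kink $i$, in every descent. This system tends to the nonsingular system of walls, so it has a solution $x_\varepsilon\to x$.

If $i$ is not a kink, then $\Theta_i(x_\varepsilon)>0$, so $F_{i-1}(x_\varepsilon)>0$. Suppose the path to $\sigma$ leaves the descent at depth $i$ through a function $\theta'$. Then $\theta'(x)<0$ and
$$F_\sigma-F_p=\varepsilon^i(\theta_i-\theta'+O(\varepsilon)),$$
where $\theta_{p+1}=0$. This is positive at $x_\varepsilon$. All pieces of an $f$ with $f(x)>0$ are also slack.

Statements (a) and (b) are now immediate. In case (c), let $i^*$ be the deepest kink, and scale the edge so that $F_p$ changes by $\varepsilon^{i^*}$. For each kink $i$, $\Theta_i$ then changes by $-\varepsilon^{i^*-i}$, which gives the stated limit. ∎

### The polytope before bending

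Put
$$\Gamma=\sum_{t=T}^{4T-1}w(\omega_t,i_t),$$
so that $\Gamma>3T\ge3r$. We measure angles in degrees. Let $g_a\in\mathbf R^2$ be the unit vector of angle $30a-1$, and let $\kappa>0$ be small. The symbol $o(1)$ refers to $\kappa\to0$.

For numbers $D_1,\dots,D_m>-\Gamma$ we define a convex polygon $\Pi(D)$. Its boundary, taken counterclockwise, consists of twelve *arcs*, numbered modulo $12$. Arc $a$ begins at *corner* $a$ and has edges
$$A_1,B_1,\dots,A_{m+1},B_{m+1}.$$
The edge $B_i$ has angle $30a+i\kappa$ for $i\le m$. The edge $B_{m+1}$ has angle $30a+30$, and is also called $B_0$ of the next arc. The angle of $A_i$ is the mean of those of $B_{i-1}$ and $B_i$. The lengths are fixed by requiring that $g_a\cdot x$ increase by $2\Gamma$ along each $A_i$, by $\Gamma+D_i$ along $B_i$ for $i\le m$, and by $\Gamma$ along $B_{m+1}$.

Each arc is the preceding one turned through $30$ degrees, so the boundary closes. We put the center at the origin. The vertices are affine functions of $D$, with coefficients continuous in $\kappa$. At $\kappa=0$ the polygon becomes a 24-gon which, together with its corners, depends only on $\sum D_i$.

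We use $K$ *tracks* $\tau=(j,1),(j,2)$, where $j=1,\dots,k$ is the *level*. Track $\tau$ has variables $x_\tau\in\mathbf R^2$ and $z_\tau\in\mathbf R$. The point $x_\tau$ is confined to a polygon. For the tracks $(j,1)$ and $(1,2)$ this is $\Pi(0)$. For $(j,2)$ with $j\ge2$ it is $\Pi(D)$, where
$$D_i=\sum_{\tau\text{ of level }j-1}(g_i-g_{i-1})\cdot(x_\tau-C_{\tau,i}) \tag{1}$$
and $C_{\tau,i}$ is corner $i$ of the polygon of $\tau$ at $\kappa=0$. These edges of variable length play the part of Jeroslow's trapezoids.

Since $g_m=g_0$, the sum $\sum D_i$ is constant. By induction on the level, the $C_{\tau,i}$ are constants, and each polygon tends to a fixed 24-gon, uniformly in the lower variables.

The induction also requires $D_i>-\Gamma$. The vector $g_i-g_{i-1}$ has angle $30i+74$. On a limiting polygon its minimum is attained at the start of the edge $A_{m+1}$ of arc $i-1$. This minimum lies below the value at corner $i$ by
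$$2\Gamma\Big(\frac{\cos14}{\cos16}-1\Big)+\Gamma\Big(\frac{\cos1}{\cos31}-1\Big)<\frac\Gamma5 .$$
Hence $D_i>-\Gamma/2$ for small $\kappa$.

For an edge $X$ of the polygon of $\tau$, let $[X]$ be the signed distance of $x_\tau$ from its line. Edge directions are constant, so $[X]$ is affine in all the variables. Define $S\subseteq\mathbf R^{6k}$ by
$$[A]\ge0,\qquad [B]\ge0,\qquad -1\le z_\tau\le[B],$$
for all $A$-edges and $B$-edges of all tracks $\tau$. We call $z_\tau\le[B]$ the *roof over $B$*. The criterion is
$$\phi=\sum_\tau(g_0\cdot x_\tau+\kappa z_\tau).$$

Over the first half of $A_i$ the lowest roof is that over $B_{i-1}$. Over the second half, and over $B_i$, it is that over $B_i$. The only tie is at the midpoint of $A_i$.

To see this, let $\beta$ be the angle between $A_i$ and either neighbor. No $B$-edge makes an angle less than $\beta$ with $A_i$ or, by central symmetry, with its opposite. So each $[B]$ changes along $A_i$ at a rate of absolute value at least $\sin\beta$. Now $[B_{i-1}]$ rises from zero at exactly this rate, $[B_i]$ falls to zero at this rate, and every other $[B]$ is positive at both ends. On $B_i$ the claim is evident.

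We consider three kinds of *stop* for a track, each with a *forward edge*.

| Stop | Tight inequalities | Forward edge | Inequality left |
|---|---|---|---|
| start of $A_i$ | $B_{i-1}$, $A_i$, roof over $B_{i-1}$ | first half of $A_i$ | $B_{i-1}$ |
| midpoint of $A_i$ | $A_i$, roofs over $B_{i-1}$ and $B_i$ | second half of $A_i$ | roof over $B_{i-1}$ |
| end of $A_i$ | $A_i$, $B_i$, roof over $B_i$ | $B_i$ | $A_i$ |

A track at the first kind of stop is *parked*. A *move* consists of the three forward edges from one parked stop to the next. The system of inequalities is block triangular, so a choice of stops for all tracks gives a vertex of $S$ with exactly $6k$ tight inequalities.

Let $M_j$ denote a move of $(j,1)$ followed by a move of $(j,2)$. Let $R_0$ be empty, and put
$$R_j=(M_jR_{j-1})^mM_j .$$
The *tour* is the path $R_k$, started with level $k$ parked at corner $0$ and all other levels parked at corner $1$. Each $R_j$ takes level $j$ through one arc. It takes level $j-1$ through arcs $1,\dots,m$, and so back to corner $1$.

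We next compute the criterion along the tour. At a vertex of the tour, let $G_\tau$ be the gradient of $\phi$ with respect to $x_\tau$, when the higher tracks are kept at their stops. On level $k$ it is $g_0$.

Suppose $\tau$ has level $j<k$, and $(j+1,2)$ has traversed $i$ of the edges $B_1,\dots,B_m$ of its present arc $a$. We claim that $G_\tau\to g_i$. At $\kappa=0$,
$$x_{(j+1,2)}=\text{const}+(D_1+\dots+D_i)\,\frac{u}{g_a\cdot u},$$
where $u$ has angle $30a$. For $i=0$ or $i=m$ this is constant, so $G_\tau\to g_0=g_i$. Otherwise level $j+1$ is running through arc $a$, and by downward induction its gradient tends to $g_a$. Then (1) gives
$$G_\tau\to g_0+\sum_{l\le i}(g_l-g_{l-1})=g_i .$$
Thus the limiting gradient of a level is $g_a$ while it runs through arc $a$. It remains $g_a$ at corner $a+1$, until the next run is about to begin.

Let $E$ be an edge of the tour other than the first, starting at the vertex $v$. One track $\pi$ is *active* on $E$, and the others are parked. The *carrier* of $E$ is the inequality which became tight on arrival at $v$. The *type* of $E$ is the pair consisting of its carrier and the inequality which it leaves.

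For each $\tau$, let $y_\tau$ be the slack of the inequality left by its forward edge at $v$. We scale it to grow along that edge at the same rate as $g\cdot x_\tau$, where $g$ is the limiting gradient. We denote the other $2K$ slacks vanishing at $v$ by the letter $h$; the carrier is among them. Let $\operatorname{Box}(E)$ be the set on which all $h$ vanish and
$$0\le y_\pi\le\Gamma-\tfrac12,\qquad 0\le y_\tau\le2r\quad(\tau\ne\pi).$$
A later edge $E'$ is a *follower* of $E$ if the carrier of $E$ stays tight from $v$ to the first vertex of $E'$.

**Lemma 4.** *For small $\kappa$ the following hold.*

*(a) We have $\phi=\phi(v)+\sum\alpha_\tau y_\tau-\sum\lambda_hh$, with $\alpha_\tau=1+o(1)$ and $\lambda_h>0$. At the end of $E$, $y_\pi=\Gamma+o(1)$.*

*(b) $\operatorname{Box}(E)\subseteq S$. On it all $z_\tau\ge0$, and only inequalities tight at $v$ can be tight.*

*(c) If $E'$ is a follower of $E$, then the function $y_\pi$ of $E$ is at least $\Gamma-\frac12$ at all points of $\operatorname{Box}(E')$ where the carrier of $E$ is tight.*

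*(d) For each type there is an affine function $\chi$ which is positive on the boxes of the edges of that type and of their followers. It is negative on the corresponding boxes of every other type with the same carrier.*

**Proof.** (a) The polygon edges at a stop make angles of less than $32$ degrees with the limiting gradient. So forward edges increase $\phi$ at the stated rate, and backward edges decrease it. At an end of $A_i$, the remaining edge only lowers $z_\tau$. At the midpoint, the remaining edge keeps $[B_{i-1}]=[B_i]$, so $x_\tau$ follows the inner normal of $A_i$. That normal makes an angle of at least $91$ degrees with $g_a$, so this edge too is decreasing.

The last assertion needs checking only for an edge $B_i$ of variable length. The level below is then at corner $i$, so $D_i=o(1)$.

(b) The forward edge of a parked track has $y$-length at least $(\cos31/\cos1-o(1))\Gamma>2r$. That of the active track has $y$-length $\Gamma$ or $\Gamma+D_i$.

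Observe that $g_i-g_{i-1}$ makes an acute angle with every edge of arc $i$, and with the first edge of arc $i+1$. Hence
$$D_i\ge-o(1)\quad\text{while the level below is on these edges.} \tag{2}$$
It follows, level by level, that throughout the box each track lies on its forward edge, short of the end.

(c) There are three cases.

- $E$ is the second half of $A_i$. The carrier is the roof over $B_i$, and on it $y_\pi$ is a positive multiple of $[B_{i-1}]-[B_i]$. This keeps increasing along $B_i$ and the next $A$-edge, where the carrier is left.
- $E$ is $B_i$. The carrier is $B_i$, and the points in question have $\pi$ at the end of $B_i$. There $y_\pi$ is $\Gamma$ or $\Gamma+D_i$, and (2) applies.
- $E$ is the first half of $A_i$. The carrier is an $A$-edge of the track which moved last, and is left during that track's next move. Meanwhile $\pi$ advances by less than two arcs, along which $[B_{i-1}]$ increases.

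(d) The definition of $R_j$ shows that the carrier determines the type, unless it became tight at the end of some $R_j$. Where there is only one type, take $\chi=1$.

In the remaining case the carrier is the edge $A_1$ of some arc $a$ of track $(j,2)$. The next move belongs to $(j+1,1)$ and begins with an edge $A_i$, where $2\le i\le m+1$ and $i\equiv a\pmod{12}$. The possible starting points are therefore at least twelve moves apart.

Before the carrier is left, $(j+1,1)$ completes one move, or at most two if $i=m+1$. So the different types confine $x_{(j+1,1)}$ to separate stretches of the boundary of the fixed polygon $\Pi(0)$, with several vertices between any two stretches. A chord cutting off one stretch gives $\chi$. ∎

### Planting the trees

Let $E^*$ be the first edge of the second $M_k$. Its type occurs only once, since level $k$ runs through only one arc. Every inequality tight at the start of $E^*$, or later, has become tight during the tour.

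We first place *stations* on the edges of the tour; the *height* of a station is its value of $y_\pi$. On $E\ne E^*$ there are stations $t=T,\dots,4T-1$, and on $E^*$ there are stations $t=0,\dots,T-1$. Their heights are, respectively,
$$\Gamma-\sum_{l=t}^{4T-1}w(\omega_l,i_l)\qquad\text{and}\qquad\Gamma-\sum_{l=t}^{T-1}w(\omega_l,i_l).$$
All heights lie in $[0,\Gamma-1)$. We label station $t$ with $(\omega_t,i_t)$. From $E^*$ on, the labels along the tour spell out the route.

From each station of $E$ we now grow a tree of points, to depth $r$. These points, including the stations, are the *sites* of $E$. They lie in the flat where all $h$ vanish.

A site $u$ has an element of $\Omega$ and $K$ affine functions $q_\tau$. Together with the $h$, these functions form a coordinate system with origin $u$. On the flat, the function $Y=\sum y_\tau$ has the form
$$Y=Y(u)+\sum\nu_\tau q_\tau,\qquad \nu_\tau>0 .$$
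At station $t$ the element is $\omega_t$, the function $q_\pi$ is $y_\pi$ minus the height, and $q_\tau=y_\tau$ for $\tau\neq\pi$. Thus all $\nu_\tau=1$ there.

At station $t$ we give the edge number $i_t$ to $\pi$, and the other numbers to the other tracks in a fixed order. At any other site we number all tracks in a fixed order.

A site $u$ of depth less than $r$ has one child for each track $e$, except that $e\ne\pi$ at a station. If $u$ has element $\omega$ and $e$ has number $i$, the child has element $\omega i$. Its coordinates are those of $u$, with $q_e$ replaced by
$$\theta=q_e-\frac{w(\omega,i)}{\nu_e}-\Lambda\sum_{\tau\ne e}\tilde q_\tau . \tag{3}$$
Here $\Lambda$ is a large constant. We put $\tilde q_\tau=q_\tau$ if $\tau$ is on the level of $\pi$, of $e$, or of a track used between the station and $u$. For every other track we put $\tilde q_\tau=z_\tau$.

In the latter case $\tau$ is parked, $q_\tau=y_\tau$, and
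$$z_\tau=c_\tau y_\tau-h'_\tau, \tag{4}$$
where $c_\tau>0$ and $h'_\tau$ is the slack of its tight roof. This is the purpose of the roofs: the single function $z_\tau$ can stand in for $y_\tau$ wherever the track is parked.

On the flat, each $\tilde q_\tau$ is thus a positive multiple of $q_\tau$. Solving (3) for $q_e$ shows that $Y$ increases by exactly $w(\omega,i)$ from $u$ to the child. It also shows that $\nu_e$ is unchanged, while each other $\nu_\tau$ increases by $\Lambda\nu_e$ or by $\Lambda\nu_ec_\tau$.

We now choose $\Lambda$. Let $M\ge2r$ bound on $S$ the functions $y_\tau$ of all edges of the tour. Choose $0<\mu\le\frac12$ with two properties:

- $\mu\le c_\tau$ in every instance of (4);
- if $\tau$ is inactive on $E$, then every function $y_\tau$ belonging to a different parked stop of $\tau$ is at least $\mu$ on $\operatorname{Box}(E)$.

The second is possible by Lemma 4(b) and compactness. Put $\Lambda=2M/\mu$.

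Solving (3) for $q_e$ repeatedly gives the following fact.

(5) *At $u$ and at each descendant $u'$ of $u$, every coordinate $q_\tau$ of $u$ is nonnegative. It is positive at $u'$ unless it is still a coordinate of $u'$.*

At any site, $Y$ exceeds its value at the station by less than $2r$. Hence $y_\tau\le2r$ for $\tau\ne\pi$. If $e$ is the first track used, (3) and (5) give
$$0\le y_\pi-\text{height}\le y_e/\Lambda\le\tfrac14 . \tag{6}$$
So all sites of $E$ lie in $\operatorname{Box}(E)$.

Although the sites are very numerous, there are few distinct functions (3). Call the pair of stops of a level, at the start of $E$, its *position*. The type of $E$ determines the position of the active level. On any other level the two tracks are parked at corresponding stops, so there are at most $12(m+1)$ positions. Given the type, the position of a level determines its limiting gradient, and hence its $y_\tau$ and $c_\tau$.

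The *name* of a site consists of the type of $E$, the number of the station, and the list of tracks used, each with the position of its level. Induction on (3) shows two things:

- $\nu_\tau$ depends only on the name and on the position of the level of $\tau$;
- $q_\tau$ depends only on the name, if the level of $\tau$ is active or occurs in the name.

Consequently the function (3) depends only on the name of the child.

We can now attach a tree of pieces to each inequality $f$ of $S$. The root has one child, carrying $\chi$, for each type with carrier $f$. Below this child comes a chain with one piece for each station of positive height, in order, carrying $y_\pi$ minus that height. A station of height zero is represented by the piece carrying $\chi$. Below the piece of each station come the names of its descendants, each carrying its function (3).

To count the pieces, put $b=12K(m+1)\le26km$. There are at most $4b$ roots. At most $3b$ types are determined by their carriers. The remaining types, described in the proof of Lemma 4(d), are determined by the inequality left, and number at most $b$. A type has at most $3T$ stations, and a name has at most $b$ one-step extensions. So the number of pieces is at most
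$$4b+4b(1+3T\cdot2b^r)\le32T(26km)^{r+1}. \tag{7}$$

### Verification

It remains to show that pieces made for one site do not disturb another.

**Lemma 5.** *Let $u'$ be a site of $E$, where $E$ is $E^*$ or a later edge. Then $u'$ is admissible, and its walls are its coordinates $q_\tau$ and the $h$. For the carrier of $E$, its descent ends at the piece named by $u'$. For any other tight inequality $f$, its descent has no kinks, and ends at the last station of the edge which began when $f$ last became tight.*

**Proof.** Take first the carrier of $E$, and follow the path from its root to the piece named by $u'$. By Lemma 4(d) and (5), every function on this path is nonnegative at $u'$. Those which vanish are exactly the coordinates $q_\tau$ of $u'$ which are not among the slacks $y_\tau$. We check that every other child of a piece on this path is negative at $u'$.

1. A child of the root belonging to another type is negative by Lemma 4(d).

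2. The piece of the next station is negative by (6), since consecutive heights differ by more than $1$.

3. Consider a function (3) attached directly to an earlier station. Its first term is at most $M$. Its term $\tilde q_\pi$ is at least $\frac12$, and the other $\tilde q_\tau$ are slacks or variables $z_\tau$, hence nonnegative. Its value is at most $M-\Lambda/2<0$.

4. Let $u$ be $u'$ or a site from which $u'$ descends. Consider an extension of the name of $u$ by a track $e'$, with a position different from the one its level has on $E$. That level is inactive and does not occur in the name of $u$. So the first term of (3) is at most $M$. The term $\tilde q_\tau$ for the other track of that level is a slack belonging to a different parked stop, so it is at least $\mu$. The remaining $\tilde q_\tau$ are coordinates of $u$ or variables $z_\tau$, hence nonnegative. The value is at most $M-\Lambda\mu<0$.

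5. With $u$ as before, consider an extension by $e'$ with the correct position, and let $\theta'$ be its function. If $u'=u$, then $\theta'(u')<0$ by (3). Otherwise $u'$ is reached through a child of $u$ with track $e\ne e'$ and function $\theta$, and $\theta(u')\ge0$. At $u'$ we have $\tilde q_\tau\ge\mu q_\tau\ge0$ in both functions, and $\Lambda\mu\ge1$. Adding the two instances of (3) gives $\theta(u')+\theta'(u')<0$, so $\theta'(u')<0$.

Now let $f$ be another inequality tight at $u'$. By Lemma 4(b) it is tight at the start of $E$. So it is the carrier of an earlier edge $E_0$ of which $E$ is a follower. By Lemma 4(d), the descent enters the type of $E_0$ and no other. By Lemma 4(c), the function $y_\pi$ of $E_0$ exceeds the height of every station of $E_0$ by at least $\frac12$. The descent therefore passes through the whole chain without kinks, and the estimate in case 3 excludes every other child.

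Finally, the inequalities of $S$ tight at $u'$ are the $h$ and those $y_\tau$ which are still coordinates of $u'$. So the walls are as stated. ∎

**Proof of Theorem 2.** By Lemmas 3 and 5, for small $\varepsilon$ every site $u$ from $E^*$ on gives a nondegenerate vertex $u_\varepsilon$ of $S_\varepsilon$.

*Increasing edges.* Write $\phi$ in the coordinates of $u$. The coefficients of the $q_\tau$ are positive, and those of the $h$ are negative. At a station this is Lemma 4(a). It persists on passing to a child, because by (3) and (4) the substitution for $q_e$ adds only positive multiples of the $q_\tau$ and negative multiples of the $h'_\tau$.

Kinks occur only on the carrier, which is one of the $h$. By Lemma 3, $u_\varepsilon$ therefore has exactly $K$ increasing edges, one for each $q_\tau$. Its other edges are strictly decreasing.

*Their ends.* Compare the tight inequalities, given by Lemmas 3 and 5, at $u_\varepsilon$ and at its child for track $e$. The child gains the piece bearing its own name. It loses the parent of the kink $q_e$, or the tight piece of $y_e$ if $q_e=y_e$. Nothing else changes, since the old last piece of the carrier is the parent of the new kink. Thus the increasing edge for $q_e$ leads to this child.

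The same comparison shows that, at a station, the edge for $q_\pi$ leads to the next station on $E$. At the last station of $E$, it leads to the first station of the next edge. In that step the parent of the kink $q_\pi$ is exchanged for the piece of the new carrier which carries $\chi$.

*The views are trees.* Different sites of one edge have different descents, so they are different points. The boxes of two consecutive edges are disjoint, because the carrier of the second is tight throughout its own box and nowhere on the first. Every edge has at least $T\ge r$ stations, so a view involves at most two edges. Hence, at each station from $E^*$ on and before the last edge of the tour, the view is a complete $K$-ary tree of depth $r$.

*The labels.* From a site to a child, or to the next station of the same edge, $Y$ increases by the number prescribed by the pattern. From the last station to the end of the edge, it does so up to $o(1)$. At all these points the $y_\tau$ are bounded independently of $\kappa$ and $\Lambda$. By Lemma 4(a), the increases of $\phi$ are therefore within $o(1)$ of the prescribed numbers.

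We may suppose $\delta$ so small that an error of $\delta$ does not change the numbering of edges. Choose $\kappa$, then $\Lambda$, then $\varepsilon$, so that all errors are less than $\delta$.

From $E^*$ on, the tour contains $m-1$ copies of $R_{k-1}$, and so at least $6(m-1)m^{k-1}>m^k$ edges. Its first $m^k+1$ stations give the required path. Property (ii) holds because $p_0$ has a decreasing edge.

Finally, perturb the inequalities of $S_\varepsilon$ slightly so that the polytope becomes simple. The vertices we have used are nondegenerate and all our comparisons are strict, so they persist. The number of facets is bounded by (7). ∎

## 2. Concluding comments

The depth need not be fixed. If $(n/s)^{1/(2r)}$ is large, Theorem 1 with $m=12$ and a suitable $d$ gives
$$2^{\Omega((n/s)^{1/(2r)})}$$
pivots, with an absolute constant. For $s\le n^{1-\eta}$, with $\eta>0$ fixed, this exceeds every quasi-polynomial in $n$ as long as $r=o(\log n/\log\log n)$.

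Coordinates of limited precision do not help. Suppose that each edge of the view is shown as a vector, rounded to $p$ decimal places with $10^p>d$. Let the rule be any function of these data and of its state. Choose the pattern so that labels at a common vertex have different roundings and no label lies on a rounding boundary. After applying Theorem 2, make $\phi$ the first coordinate, and contract the other coordinates until they round to zero on every edge. The rule then sees only the rounded pattern, and the proof of Theorem 1 applies.

Exact coordinates are another matter. They reveal which edges are coplanar, and our construction does not conceal this. Nor does it control the improvements along decreasing edges. We do not know whether Theorem 1 holds for rules with either kind of additional information.

We also do not know whether its exponent must fall as $r$ grows. The divisor $r+1$ arises because a piece at depth $r$ may record the positions of $r$ levels. If the loss is real, some rule of large fixed depth has a worst case of much smaller order than $n^{[d/2]}$. By [7], it cannot be the rule which begins a best sequence of $r$ pivots.

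## References

[1] N. Amenta and G.M. Ziegler, Deformed products and maximal shadows of polytopes, in: Advances in Discrete and Computational Geometry, Contemp. Math. 223 (Amer. Math. Soc., Providence, 1999) 57–90.

[2] J. Baligács, Y. Disser and N. Mosis, Finding the sink of an acyclic unique sink orientation takes superpolynomial time, arXiv:2612.37748 (2026).

[3] A.E. Black, Exponential lower bounds for many pivot rules for the simplex method, arXiv:2403.04886 (2024).

[4] J.A. De Loera, J. Rambau and F. Santos, Triangulations: Structures for Algorithms and Applications (Springer, Berlin, 2010).

[5] Y. Disser, G. Loho, M. Maat and N. Mosis, Lower bounds for ranking-based pivot rules, arXiv:2512.16684 (2025); preliminary version in Proc. STACS 2026.

[6] Y. Disser and N. Mosis, A unified worst case for classical simplex and policy iteration pivot rules, arXiv:2309.14034 (2023).

[7] R.G. Jeroslow, The simplex algorithm with the pivot rule of maximizing criterion improvement, Discrete Math. 4 (1973) 367–377.

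[8] G. Kalai, Upper bounds for the diameter and height of graphs of convex polyhedra, Discrete Comput. Geom. 8 (1992) 363–372.

[9] V. Klee and G.J. Minty, How good is the simplex algorithm?, in: Inequalities III, O. Shisha, ed. (Academic Press, New York, 1972) 159–175.

[10] N. Linial, Locality in distributed graph algorithms, SIAM J. Comput. 21 (1992) 193–201.

[11] X. Qiao and T. Yao, A common exponential lower bound for Dantzig and modified simplex in deterministic discounted games, arXiv:2611.22977 (2026).
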